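\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\dd}{\mathrm{d}_\Diamond}
\newcommand{\dn}{\mathrm{md}_\Diamond}
\newcommand{\hgt}{\mathrm{ht}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ov}{\overline}

\begin{document}

\title{Ackermannian Bounds for Parameterized Satisfiability in S4}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Achilleos, Lampis and Mitsou introduced diamond dimension and modal width.
Together with the number $v$ of variables, either parameter makes
satisfiability in the modal logic K fixed-parameter tractable, with at most
doubly exponential parameter dependence. We determine how far these results
extend to reflexive and transitive logics. In S4, for $v\ge9$ variables and
diamond dimension at most $k$, where $k\ge1$, the worst-case size of a smallest
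model lies between $A_{k+2}(2^{v-6})$ and $A_{k+2}(2^{v+2})$. Here $A_j$ is
level $j$ of the Ackermann hierarchy and $A_3$ is the tower function.
Satisfiability thus remains FPT, but every unit of dimension costs a whole
level of the hierarchy. The same level is necessary in the running time unless
P=NP. Unless P=PSPACE, no primitive recursive dependence on the dimension is
possible in S4 or K4, even with one variable. Finally, T, K4 and S4 are
PSPACE-complete for two variables and constant modal width, and for T this
holds at diamond dimension one.
\end{abstract}

\section{Introduction}

This paper is about the parameterized complexity of satisfiability in modal
logics whose accessibility relation is reflexive (T), transitive (K4) or both
(S4). Classical complexity does not separate these logics from the basic logic
K. All four are PSPACE-complete \cite{Ladner,CZ}, and they remain so on formulae
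with a single variable \cite{Halpern,CR}. We will see that they behave very
differently once the use of diamonds is taken as a parameter.

Recall that a problem is fixed-parameter tractable (FPT) if it can be solved in
time $f(k)\cdot n^{O(1)}$, where $k$ is the parameter and $f$ is computable.
Halpern \cite{Halpern} showed that K, T and S4 become decidable in linear time
when both the number $v$ of variables and the modal depth are fixed. Achilleos,
Lampis and Mitsou \cite{ALM09} proved that for K the hidden constant must be a
tower of exponentials unless P=NP, in analogy with the model checking lower
bounds of Frick and Grohe \cite{FG}. To avoid the tower they introduced the
\emph{diamond dimension} and the \emph{modal width} of a formula, and gave
algorithms for K with doubly and singly exponential dependence respectively.
The journal version \cite{ALM12} adds lower bounds for these algorithms under
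the Exponential Time Hypothesis. The paper \cite{ALM09} ends by proposing to
extend its results to reflexive or transitive logics such as S4.

Several related parameterizations have been studied since. Praveen
\cite{Praveen} showed that treewidth and modal depth make satisfiability FPT on
arbitrary structures and leave it W[1]-hard on transitive ones. Achilleos
\cite{Ach} classified diamond-free fragments of multimodal logics, partly in
order to find logics which might have efficient algorithms for formulae with
few diamonds and variables. Gasquet \cite{Gasquet} used modal depth as a
parameter for logics of density. We know of no earlier bounds for K4 or S4 in
terms of diamond dimension or modal width.

\textit{\textbf{Our contribution}}
Let $f^{(i)}$ denote the $i$-fold iterate of $f$, and define
\[
A_1(x)=2x,\qquad A_{j+1}(x)=A_j^{(x)}(1),\qquad
\alpha(n)=\min\{j\ge1: A_j(3)\ge n\}.
\]
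Thus $A_2(x)=2^x$, $A_3(x)$ is a tower of $x$ twos, $A_4$ iterates the tower
function, and $\alpha$ is the inverse Ackermann function.

We first show that satisfiability in K4 and S4 is FPT in $v$ and the diamond
dimension. It is even enough to bound the nesting of diamonds by some $k\ge1$,
with no restriction on boxes or conjunctions. A satisfiable formula then has a
model with at most $A_{k+2}(3\cdot2^v+6)$ states (Theorem~\ref{thm:upper}).

Our main result is that this enormous bound is the right one. For every $k\ge1$
and $v\ge9$ we construct an S4-satisfiable formula of diamond dimension at most
$k$ which needs $A_{k+2}(2^{v-6})$ states. Moreover, unless P=NP, S4-satisfiability at
dimension $k$ cannot be decided in time $A_{k+2}(2^{v-7})\cdot poly(|\phi|)$.
For $k\ge2$ it suffices to assume P$\ne$PSPACE (Theorem~\ref{thm:lower}). So
the upper and lower bounds differ only by an additive constant in $v$, at every
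level. Dimension one already costs a tower of height $\Theta(2^v)$. For K4 the
same lower bounds hold at dimension $k+2$.

We then reduce the number of variables to one. K4 and S4 are PSPACE-hard on
one-variable formulae of dimension $O(\alpha(|\phi|))$
(Theorem~\ref{thm:one}). Consequently these problems, although FPT, have an FPT
algorithm with primitive recursive parameter dependence if and only if
P=PSPACE.

Modal width does not give tractability in these logics unless P=PSPACE. With
two variables, K4 and S4 are PSPACE-hard at width at most 9
(Theorem~\ref{thm:width}), and T is PSPACE-hard at width 2 and dimension 1
simultaneously (Theorem~\ref{thm:T}).

Some of our tools are standard. The upper bound iterates the selection of
maximal states, an idea due to Fine \cite{Fine}. The lower bounds use sets of
sets to produce many distinguishable objects, as in \cite{FG,ALM09}, and
strategy trees for quantified Boolean formulae, as in \cite{Ladner}. Replacing
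variables by attached substructures goes back to \cite{Halpern,CR}. The new
ingredient is a way of reusing earlier objects as if they were fresh variables,
at the price of one diamond. This is what takes the growth beyond towers.

\textit{\textbf{Notation}}
Formulae are in negation normal form, so they are built from literals, $\top$
and $\bot$ by $\land,\lor,\Box,\Diamond$. We write $\ov\phi$ for the negation
normal form of $\neg\phi$ and $|\phi|$ for the length of $\phi$ as a string. In
a Kripke structure, $x$ \emph{sees} $y$ if $y$ is a successor of $x$, and
$R(x)$ is the set of successors of $x$. A state is \emph{minimal} if no other
state sees it. A \emph{poset} is a finite structure whose relation is a
reflexive partial order.

For a normal modal logic $L$, a formula $\phi$ is $L$-satisfiable if
$\neg\phi\notin L$. An \emph{$L$-structure} is a finite structure whose frame
validates $L$. For K4 these are the finite transitive structures, for S4 the
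reflexive ones among them, and for Grzegorczyk's logic Grz the posets. For these
three logics, a formula is $L$-satisfiable exactly when it holds at a state of
some $L$-structure \cite{CZ}. Hence if K4 $\subseteq L\subseteq$ Grz, every
formula with a poset model is $L$-satisfiable, and every $L$-satisfiable
formula has a finite transitive model.

A QBF is a closed prenex quantified Boolean formula with a 3-CNF matrix and no
tautological clauses. Deciding its truth is PSPACE-complete \cite{SM}. We use
the standard facts that $A_j(x)$ is nondecreasing in $j$ and in $x$, and that
$j\mapsto A_j(3)$ eventually exceeds every primitive recursive function. Since
$y\le A_j^{(y)}(1)$, we also have
\begin{equation}\label{eq:iter}
A_j^{(i)}(y)\le A_{j+1}(i+y).
\end{equation}

\section{Diamond Depth}\label{sec:depth}

In this section we prove the upper bound. The argument of \cite{ALM09} for K
relies on the dimension dropping at each step to a successor. In a transitive
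structure it need not drop, because boxed formulae are inherited. We will
instead use this inheritance to show that most states are redundant.

\begin{definition}
The diamond dimension $\dd$ \cite{ALM09} is $0$ on literals and constants, and
\begin{itemize}
\item $\dd(\phi\land\psi)=\dd(\phi)+\dd(\psi)$ and
$\dd(\phi\lor\psi)=\max\{\dd(\phi),\dd(\psi)\}$,
\item $\dd(\Box\phi)=\dd(\phi)$ and $\dd(\Diamond\phi)=1+\dd(\phi)$.
\end{itemize}
The diamond depth $\dn$ is defined in the same way, except that it takes the
maximum at conjunctions too. In particular $\dn(\phi)\le\dd(\phi)$.
\end{definition}

Let $L$ be K4, S4 or Grz. Let $\phi$ be an $L$-satisfiable formula with $v$
variables and $\dn(\phi)\le k$, where $k\ge1$, and put $C=2^v$. Choose an
$L$-structure $\M$ over these variables, with as few states as possible, in
which some state $w$ satisfies $\phi$. Generated substructures and bisimulation
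quotients of $L$-structures are $L$-structures. Therefore $w$ sees all other
states, and no two distinct states are bisimilar.

We define sets of states $X_0,X_1,\ldots$ and relations $\to_r$ as follows.
\begin{itemize}
\item $X_0=\emptyset$.
\item $x\to_r y$ if $x\neq y$, $x$ sees $y$, the two states have the same
valuation, and $R(x)\cap X_r=R(y)\cap X_r$.
\item $X_{r+1}$ consists of the states $x$ for which there is no $y$ with
$x\to_r y$.
\end{itemize}

\begin{lemma}\label{lem:all}
Every state other than $w$ belongs to $X_k$.
\end{lemma}

\begin{proof}
Two states which see each other and have the same valuation are bisimilar. So
$\to_r$ is acyclic, and following it from any state leads, in zero or more
steps, to a state of $X_{r+1}$.

We claim that if $x\to_r y$, then every $\psi$ with $\dn(\psi)\le r$ which
holds at $x$ also holds at $y$. We use induction on $r$. It suffices to
consider literals, boxes and diamonds. Literals are clear, and boxes are
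preserved because $R(y)\subseteq R(x)$. Let $\psi=\Diamond\psi'$, so that
$r\ge1$, and let $z\in R(x)$ satisfy $\psi'$. Following $\to_{r-1}$ from $z$ we
reach some $z'\in R(x)\cap X_r$, which satisfies $\psi'$ by induction. Since
$R(x)\cap X_r=R(y)\cap X_r$, the state $y$ sees $z'$. This proves the claim.

Suppose now that $x\ne w$ and $x\to_{k-1}y$. Deleting $x$ leaves an
$L$-structure. By structural induction, every formula of diamond depth at most
$k$ that was true at a remaining state is still true there. Indeed, the only
danger is a diamond witnessed by $x$, and by transitivity and the claim $y$ is
a witness too. So $\phi$ has a smaller model, a contradiction. \qed
\end{proof}

Say that $y$ is \emph{above} $x$ if $x$ sees $y$ and $y$ does not see $x$. A
\emph{chain} is a sequence of states, each above the previous one. The height
$\hgt(x)$ is the largest number of states in a chain starting at $x$. Let $n_h$
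be the number of states of $\M$ of height at most $h$, so $n_0=0$, and put
\[
\mu(h)=C(n_h+1)+1,\qquad F_0(h)=h+1,\qquad F_{j+1}(h)=F_j^{(\mu(h))}(0).
\]

\begin{lemma}\label{lem:height}
Let $0\le j\le k$ and $h\ge0$. If all states of $X_{k-j}$ above $x$ have height
at most $h$, then $\hgt(x)\le F_j(h)$.
\end{lemma}

\begin{proof}
We use induction on $j$. The state $w$ is above no state, so the case $j=0$
follows from Lemma~\ref{lem:all}. Assume the statement for some $j<k$ and let
$r=k-j$. Let $\rho(y)$ be the largest number of states in a chain which
consists of states of $X_r$ above $y$. Then
\begin{equation}\label{eq:rho}
\rho(y)\le i\quad\text{implies}\quad \hgt(y)\le F_j^{(i+1)}(0).
\end{equation}
For $i=0$ this is the statement for $j$ with $h=0$. For $i>0$, every $z\in X_r$
above $y$ has $\rho(z)\le i-1$. By induction on $i$ it has height at most
$F_j^{(i)}(0)$, and the statement for $j$ applies again.

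Now suppose that all states of $X_{r-1}$ above $x$ have height at most $h$.
Consider a chain of states $y\in X_r$ above $x$. Their successors are all above
$x$, so the sets $R(y)\cap X_{r-1}$ are nested subsets of a set of size $n_h$.
They take at most $n_h+1$ values. Two states of the chain cannot agree on both
this set and the valuation, since they would be related by $\to_{r-1}$ and the
earlier one would not be in $X_r$. Hence $\rho(x)\le\mu(h)-1$, and
(\ref{eq:rho}) gives $\hgt(x)\le F_{j+1}(h)$. \qed
\end{proof}

\begin{theorem}\label{thm:upper}
Let $L$ be K4, S4 or Grz, and let $k\ge1$. Every $L$-satisfiable formula with
$v$ variables and diamond depth at most $k$ holds in an $L$-structure with at
most $A_{k+2}(3\cdot2^v+6)$ states. For formulae $\phi$ with these parameters,
$L$-satisfiability is decidable in time $O(A_{k+2}(3\cdot2^v+8)\cdot|\phi|)$.
\end{theorem}

\begin{proof}
A state $x$ is determined up to bisimilarity by its valuation, the set of
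valuations of those successors of $x$ which see $x$, and the set of states
above $x$. Hence $n_{h+1}\le C\cdot2^C\cdot2^{n_h}$, and so
$n_{h+1}+3C\le2^{n_h+3C}$. Since $3C\le A_3(C+1)$, we obtain
$n_h+3C\le A_3(h+C+1)$.

Put $\delta=C+3$. Both $\mu(h)$ and $\delta$ are at most $t=A_3(h+C+2)$, and
$t\ge16$. Thus $2\mu(h)+\delta\le3t\le2^t=A_3(h+\delta)$. We show by induction
on $j$ that $F_j(h)+\delta\le A_{j+2}^{(2)}(h+\delta)$ for all $h$. This is
clear for $j=0$. If it holds for $j$, then by (\ref{eq:iter})
\begin{equation}\label{eq:F}
F_{j+1}(h)+\delta\le A_{j+2}^{(2\mu(h))}(\delta)\le A_{j+3}(2\mu(h)+\delta)
\le A_{j+3}^{(2)}(h+\delta).
\end{equation}

As $X_0$ is empty, Lemma~\ref{lem:height} bounds all heights by $H=F_k(0)$, so
$\M$ has at most $A_3(H+\delta)$ states. If $k=1$ then $H=C+1$ and we are done.
If $k\ge2$, the first two inequalities of (\ref{eq:F}) with $h=0$ give
$H+\delta\le A_{k+2}(3C+5)$. The number of states is then at most
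$A_{k+1}(A_{k+2}(3C+5))=A_{k+2}(3C+6)$.

Call this bound $S$. Evaluating $\phi$ in all $L$-structures with at most $S$
states takes time $2^{O(S^2)}|\phi|$, and $2^{2^S}\le A_{k+2}(3C+8)$. \qed
\end{proof}

\section{Diamond Dimension}\label{sec:dimension}

We now show that for S4 the bound of Theorem~\ref{thm:upper} cannot be lowered,
even if we parameterize by the dimension instead of the depth. The first
obstacle is that dimension is additive over conjunctions, while we want to
impose many rules. A reflexive state lets us impose them one after another
instead.

Let $s$ be a propositional formula, $\Gamma$ a finite set of formulae and
$\theta$ a formula. Let $G_1,\ldots,G_t$ list the members of $\Gamma$, each
followed by $d$ copies of $\top$, where $d$ is the largest modal depth in
$\Gamma$. (The padding matters only in Section~\ref{sec:width}.) We use two
abbreviations.
\begin{itemize}
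\item $U(s,\Gamma,\theta)=U_1$, where $U_{t+1}=\theta$ and
$U_i=\Box\big((s\land U_{i+1})\lor(\ov s\land G_i)\big)$. Its dimension is the
largest dimension of a formula in $\Gamma\cup\{\theta\}$.
\item $\Lambda(\sigma,\psi)=\Diamond\sigma\land
\Box\big(\ov\sigma\lor(\Diamond\sigma\land\psi)\big)$. If $\sigma$ is
propositional, this has dimension $\dd(\psi)+2$ and diamond depth
$\max\{1,\dn(\psi)\}$.
\end{itemize}

\begin{lemma}\label{lem:U}
\begin{enumerate}
\item A reflexive state satisfying $s\land U(s,\Gamma,\theta)$ satisfies
$\theta$, and each of its successors satisfies $s$ or all of $\Gamma$.
\item Let $Z$ be a set of states satisfying $s\land\theta$, all of whose
successors outside $Z$ satisfy $\ov s$ and $\Gamma$. Then $U(s,\Gamma,\theta)$
holds throughout $Z$.
\item In a finite transitive structure, a state satisfying
$\Lambda(\sigma,\psi)$ sees a reflexive state satisfying $\sigma\land\psi$.
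Conversely, if $\sigma$ holds only at $z$, and $z$ is reflexive and satisfies
$\psi$, then $\Lambda(\sigma,\psi)$ holds at every state which sees $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
If a reflexive state satisfies $s\land U_i$, applying the box to the state
itself gives $U_{i+1}$, and applying it to a successor where $s$ fails gives
$G_i$. This proves the first part. The second follows by downward induction on
$i$. For the third, $\Lambda(\sigma,\psi)$ yields an infinite path of states
satisfying $\sigma\land\psi$. Some state repeats, and by transitivity it is
reflexive. The converse is immediate. \qed
\end{proof}

The main task is to describe $n$ different states by formulae of small
dimension, together with global rules which make the descriptions mutually
exclusive. We build the states in stages, each exponentially larger than the
last. A formula without diamonds can limit what a state sees, but it cannot
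force the state to see the earlier stages. If a stage has a valuation of its
own, a global rule triggered by that valuation can do so. This gives about
$2^v$ stages. To get more, we set aside some states of every stage as
\emph{keys}. A key remains unseen until a later stage uses it, and seeing the
key then triggers the rule for that stage. The description of the later stage
has one more diamond than that of the key.

We turn to the details. Some variables are designated as colour variables. A
\emph{colour} is a valuation of these, identified with a conjunction of
literals. Let $N_0=32$ and $N_{m+1}=2^{N_m/4}$. An easy induction gives
$N_m/4\ge A_3(m)+4$. Given $n\ge2$, let $M$ be the least positive integer with
$N_M\ge n$. The construction depends on a base and a plan.

\begin{itemize}
\item A \emph{base} is a poset $\B$ with a set $D_0$ of 32 minimal states of a
common colour $c_0$, together with pairwise contradictory formulae $\chi_*$ and
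$\chi_x$ ($x\in\B$). The formula $\chi_x$ must hold at $x$ and imply the colour
of $x$. The states of $\B$ form stage $0$.

\item A \emph{plan} assigns to each $m\in\{1,\ldots,M\}$ a colour
$c_m\ne c_{m-1}$ and possibly a \emph{parent} $\pi(m)<m$. If $m$ has a parent,
we require $c_m\ne c_{\pi(m)}$. Otherwise $c_m$ must occur neither in $\B$ nor
among $c_1,\ldots,c_{m-1}$. Each $m\ge0$ may have at most $N_m/2$ children. The
\emph{rank} of $m$ is its number of proper ancestors.

\item For $m=1,\ldots,M$ we create the set $D_m$ of states of stage $m$. Call
half of the states of $D_{m-1}$ keys, and split the other half into $N_{m-1}/4$
\emph{pairs}. For each way of choosing one state from every pair, create a
state of colour $c_m$ with edges to the chosen states. This gives $N_m$ states.
When $m=M$ we keep only $n$ of them. If $m$ has a parent, pick a previously
unused key $\kappa_m\in D_{\pi(m)}$ and add an edge to it from every state of
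$D_m$.
\end{itemize}

Let $\Sc$ be the poset obtained by taking the reflexive transitive closure. We
require that $\chi_*$ hold at all states of positive stage, which will be clear
for both of our bases. For $x\in\B$ put $\omega_x=\tau_x=\chi_x$. For
$x\in D_m$ with $m\ge1$ put
\[
\omega_x=c_m\land\Box\Big(c_m\lor\bigvee_{y\text{ above }x}\omega_y\Big),
\qquad
\tau_x=\omega_x\land\chi_*\land\Diamond\tau_{\kappa_m}.
\]
The set $\Gamma$ contains, for each $m\in\{1,\ldots,M\}$ and each pair
$\{a,b\}$ of $D_{m-1}$, the rule
\begin{equation}\label{eq:rule}
\ov{c_m}\lor\nu_m\lor\Diamond(\tau_a\lor\tau_b),\qquad\text{where }
\nu_m=\Box\bigvee_{y\in\Sc,\ y\ne\kappa_m}\tau_y .
\end{equation}
If $m$ has no parent, we omit the conjunct $\Diamond\tau_{\kappa_m}$ and the
disjunct $\nu_m$. The formula $\nu_m$ stands in for the negation of
$\Diamond\tau_{\kappa_m}$, whose dimension would be too large.

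\begin{lemma}\label{lem:true}
Every $x\in\Sc$ satisfies $\tau_x$. Extend $\Sc$ to a poset in which every new
state sees some state of $D_M$ and no old state sees a new one. Then $\Gamma$
holds at all states.
\end{lemma}

\begin{proof}
The first statement follows by induction on the stage. Consider a rule
(\ref{eq:rule}). A new state, or a state of stage at least $m$, sees a state of
$D_m$ and hence sees $a$ or $b$. Let $z$ have stage less than $m$. If $m$ has
no parent, or if $z=\kappa_m$, then $z$ satisfies $\ov{c_m}$. Otherwise $z$
does not see $\kappa_m$, because all edges into $\kappa_m$ were added at stage
$m$. So $z$ satisfies $\nu_m$. \qed
\end{proof}

The next lemma is the heart of the proof. It concerns arbitrary models of the
rules, which need not resemble $\Sc$.

\begin{lemma}\label{lem:exclusive}
Let $\M$ be a transitive structure in which $\Gamma$ holds at all states. Let
$x,y\in\Sc$ be distinct, of stages $i\le j$ respectively. Then no state of $\M$
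satisfies $\omega_x\land\tau_y$. In particular, no state satisfies
$\tau_x\land\tau_y$.
\end{lemma}

\begin{proof}
We use induction on $i$. If $i=0$, then $\omega_x=\chi_x$, while $\tau_y$
implies $\chi_y$ or $\chi_*$. So let $i\ge1$ and suppose that a state $z$ of
$\M$ satisfies $\omega_x\land\tau_y$. Then $c_i=c_j$. We first observe the
following.
\begin{quote}
$(*)$ Let $u\in\Sc$ have stage at least $i-1$ and a colour other than $c_j$. If
$z$ satisfies $\Diamond\tau_u$, then $u$ is above $x$.
\end{quote}
Indeed, a witness has the colour of $u$, so by $\omega_x$ it satisfies
$\omega_{x'}$ for some $x'$ above $x$. The stage of $x'$ is at most $i-1$, and
the induction hypothesis forces $x'=u$.

Next we show that if $j$ has a parent, then $\nu_j$ fails at $z$. By $\tau_y$,
some successor $z'$ of $z$ satisfies $\tau_{\kappa_j}$. If $\pi(j)\ge i$, then
$(*)$ says that $\kappa_j$ is above $x$. This is impossible, as states above
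$x$ have stage less than $i$. Thus $\pi(j)<i$. The induction hypothesis now
applies to $\kappa_j$ and any other state $u$, taken in order of stage. It
shows that $z'$ satisfies no $\tau_u$ with $u\ne\kappa_j$. So $\nu_j$ fails.

Therefore $z$ satisfies the diamond in every rule for stage $j$. That is, every
pair of $D_{j-1}$ has a member $u$ such that $z$ satisfies $\Diamond\tau_u$. By
$(*)$ these states $u$ are above $x$. It follows that $j-1<i$, so $j=i$. But
$z$ also satisfies $\omega_y$, so $(*)$ now holds with $y$ in place of $x$, and
the same states $u$ are above $y$. Thus $x$ and $y$ made the same choice from
every pair, contradicting $x\ne y$. \qed
\end{proof}

\begin{lemma}\label{lem:size}
Suppose that all formulae of the base have dimension at most $\beta$. Then
$\dd(\omega_x)\le\beta$, and $\dd(\tau_x)\le2\beta+(2\beta+1)r$ if the stage of
$x$ has rank $r$. If the base has $O(1)$ states and formulae of length
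$poly(v)$, then $\Gamma$ and all $\omega_x,\tau_x$ can be computed from the base
and the plan in time $poly(n,v)$.
\end{lemma}

\begin{proof}
The dimension bounds follow by induction on the stage. There are $O(N_{m-1})$
states of stage less than $m$. So the maximum length of an $\omega_x$ grows by
a factor $O(N_{m-1})$ at stage $m$. We have $N_{m+1}\ge N_m^2$ for $m\ge1$, and
$N_{M-1}=O(n)$. Hence $M=O(\log\log n)$ and $\prod_{m<M}N_m=O(n^2)$, and every
$\omega_x$ has polynomial length. Each $\tau_x$ is made of at most $M+1$
formulae $\omega_y$ and at most $M$ copies of $\chi_*$. Finally, there are
$O(n)$ states and $O(n)$ rules. \qed
\end{proof}

We will use the states of the last stage in place of propositional variables.
The next definition records what we need from them.

\begin{definition}
A switchboard consists of a poset $\Sc$, a colour $c_*$, a set of minimal
states of colours other than $c_*$ (the switches), a set $\Gamma$ of formulae,
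and two formulae $e^+,e^-$ for each switch $e$. We require that $e^-$ have the
form $\Box\psi$ and that the following hold.
\begin{description}
\item[(S1)] In a transitive structure where $\Gamma$ holds at all states, no
state satisfies $e^+\land e^-$.
\item[(S2)] Extend $\Sc$ to a poset in which every new state sees a switch and
no old state sees a new one. Then $\Gamma$ holds at all states, $e^+$ holds at
all states which see $e$, and $e^-$ holds at all states which see neither $e$
nor a new state of colour other than $c_*$.
\end{description}
\end{definition}

For any $c_*\ne c_M$, our construction is a switchboard whose switches are the
$n$ states of $D_M$, with
\[
e^+=\Diamond\tau_e,\qquad
e^-=\Box\Big(c_*\lor\bigvee_{y\in\Sc,\ y\ne e}\omega_y\Big).
\]
Lemma~\ref{lem:exclusive} gives (S1) and Lemma~\ref{lem:true} gives (S2).

Let $\Psi$ be a QBF with variables $\xi_1,\ldots,\xi_q$, quantified in this
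order. Take any switchboard with $n=3q+1$ switches. Name $2q$ of them by the
literals $\xi_i,\neg\xi_i$ and the others $\ell_0,\ldots,\ell_q$. Let $\Delta$
consist of the following formulae.
\begin{itemize}
\item For universal $\xi_i$ and each $\lambda\in\{\xi_i,\neg\xi_i\}$:\quad
$\ov{c_*}\lor\ell_{i-1}^-\lor\Diamond(c_*\land\ell_i^+\land\lambda^-)$.
\item For existential $\xi_i$:\quad
$\ov{c_*}\lor\ell_{i-1}^-\lor
\Diamond\big(c_*\land\ell_i^+\land(\xi_i^-\lor(\neg\xi_i)^-)\big)$.
\item For each clause $K$:\quad
$\ov{c_*}\lor\ell_q^-\lor\bigvee_{\lambda\in K}\lambda^+$.
\end{itemize}

\begin{lemma}\label{lem:qbf}
\begin{enumerate}
\item If $\Gamma\cup\Delta$ holds at all states of a transitive structure and
some state satisfies $c_*\land\ell_0^+$, then $\Psi$ is true.
\item If $\Psi$ is true, then $\Sc$ has an extension as in (S2) in which
$\Gamma\cup\Delta$ holds at all states. It has a new state $z$, of any
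prescribed colour, which sees all states, and a new state $w$ which sees all
states except $z$ and satisfies $c_*\land\ell_0^+$. The other new states have
colour $c_*$, and within $\Sc$ they see only switches and successors of
switches.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first part we describe a winning strategy for the existential player.
After $i$ moves she keeps a state which satisfies $c_*\land\ell_i^+$, and also
$\lambda^-$ for each literal $\lambda$ made false so far. By (S1), $\ell_i^-$
fails there. If $i<q$, the formulae for $\xi_{i+1}$ thus supply a suitable
successor for each value of a universal $\xi_{i+1}$, and for some value of an
existential one. The earlier formulae $\lambda^-$ remain true because they are
boxes. After $q$ moves, every clause contains a literal $\lambda$ for which
$\lambda^+$ holds. By (S1) this literal has not been made false.

For the second part, take the tree of a winning strategy, with root $w$ and
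leaves at depth $q$. Give its nodes colour $c_*$ and edges to their children.
Add an edge from each node of depth $i$ to $\ell_i$, from each leaf to the
literals true on its branch, and from $w$ to all of $\Sc$. Add $z$ with an edge
to $w$, and take the reflexive transitive closure. By (S2), $\Gamma$ holds at
all states.

An old state of colour $c_*$ sees no switch and so satisfies every $e^-$. Hence
all old states satisfy $\Delta$. Every new state sees a leaf and therefore
satisfies the clause formulae. Let $1\le i\le q$. A node of depth at least $i$
satisfies $\ell_{i-1}^-$. Every other new state sees all children of some node
of depth $i-1$. Such a child sees $\ell_i$ and does not see the literal on
$\xi_i$ which it makes false. These children witness the diamonds for $\xi_i$.
\qed
\end{proof}

It remains to choose a plan with many stages and small ranks. We spend the keys
in depth-first order. A key of low rank is then used only when those of higher
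rank have run out, by which time the stages have become very large.

\begin{theorem}\label{thm:lower}
Fix $k\ge1$. Let S4 $\subseteq L\subseteq$ Grz and let $\mathcal F$ be the class
of formulae of dimension at most $k$. Alternatively, let
K4 $\subseteq L\subseteq$ Grz and let $\mathcal F$ be the class of formulae of
diamond depth at most $k$ and dimension at most $k+2$. In both cases:
\begin{enumerate}
\item For every $v\ge9$, some $L$-satisfiable formula in $\mathcal F$ with $v$
variables holds in no $L$-structure with fewer than $A_{k+2}(2^{v-6})$ states.
\item If $L$-satisfiability of formulae $\phi\in\mathcal F$ with $v\ge9$
variables is decidable in time $A_{k+2}(2^{v-7})\cdot poly(|\phi|)$, then P=NP.
If moreover $k\ge2$, then P=PSPACE.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $v\ge9$ and $2\le n\le A_{k+2}(2^{v-6})$. We use $v-5$ colour variables.
The base consists of 32 isolated reflexive states of colour $c_0$, one for each
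valuation of the other five variables. Let $\chi_x$ describe the full valuation
of $x$, and let $\chi_*=\ov{c_0}$. Thus $\beta=0$. Besides $c_0$, reserve three
colours $c_M,c_*,s$ and three spare colours. This leaves $P=2^{v-5}-7$ colours,
and $P-1\ge2^{v-6}$.

Consider the ordered forest with $P$ trees, numbered $1,2,\ldots,G$ in
preorder, in which vertex $m$ has $A_3(m)$ children if its depth is less than
$k-1$, and none otherwise. If a subtree of height $r$ starts at vertex $x+1$,
it ends at vertex $g_r(x)$, where
\[
g_0(x)=x+1,\qquad g_{r+1}(x)=g_r^{(A_3(x+1))}(x+1).
\]
We have $g_1\ge A_3$, and by induction $g_r\ge A_{r+2}$ for all $r\ge1$. If
$k=1$ then $G=P$. If $k\ge2$ then
$G=g_{k-1}^{(P)}(0)\ge A_{k+1}^{(P-1)}(1)=A_{k+2}(P-1)$. In both cases
$N_G\ge A_3(G)\ge A_{k+2}(P-1)\ge n$, so $M\le G$.

Let the stages $1,\ldots,M-1$ take their parents from this forest. The roots
receive distinct colours among the $P$ available ones. Every other stage $m<M$
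receives a spare colour different from $c_{m-1}$ and $c_{\pi(m)}$. Stage $M$
has no parent and has the reserved colour $c_M$. This is a plan, and it can be
generated vertex by vertex in polynomial time. All ranks are at most $k-1$, and
stage $M$ has rank $0$. By Lemma~\ref{lem:size}, the rules of $\Gamma$ have
dimension at most $k$, while $\dd(e^+)=1$ and $\dd(e^-)=0$.

For a set $\Delta$ and a formula $\theta$ to be chosen, let
$U=U(s,\Gamma\cup\Delta,\theta)$. Put $\phi=s\land U$ in the first case of the
theorem and $\phi=\Lambda(s,U)$ in the second. If $\theta$ and the members of
$\Delta$ have dimension at most $k$, then $\phi\in\mathcal F$. Every member of
$\Gamma\cup\Delta$ will have a disjunct $\ov c$ for a colour $c\ne s$, and so
will hold at states of colour $s$. By Lemma~\ref{lem:U} we get two facts.
\begin{itemize}
\item If $\phi$ holds in an $L$-structure, then that structure has a generated
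substructure in which $\Gamma\cup\Delta$ holds everywhere and $\theta$ holds
somewhere.
\item If $\Gamma\cup\Delta$ holds everywhere in a poset, and $\theta$ holds at
its unique state $z$ of colour $s$, then $\phi$ holds at $z$.
\end{itemize}

For part 1, take $n=A_{k+2}(2^{v-6})$, $\theta=\Diamond c_*$ and
$\Delta=\{\ov{c_*}\lor e^+: e\in D_M\}$. To satisfy $\phi$, add to $\Sc$ a
state $w$ of colour $c_*$ which sees all switches and a state $z$ of colour $s$
which sees $w$. Conversely, in the substructure given by the first fact all $n$
formulae $\tau_e$ are realized. By Lemma~\ref{lem:exclusive} this takes $n$
states.

For part 2, first consider a propositional CNF formula with $q$ variables. Name
$n=2q$ switches by the literals and let $\theta=\Diamond c_*$. Let $\Delta$
contain $\ov{c_*}\lor\xi^-\lor(\neg\xi)^-$ for each variable $\xi$, and
$\ov{c_*}\lor\bigvee_{\lambda\in K}\lambda^+$ for each clause $K$. These have
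dimension at most $1$. A satisfying assignment gives a model as in part 1, with
$w$ seeing only the true literals among the switches. Conversely, take a state
of colour $c_*$ in the substructure given by the first fact. The literals
$\lambda$ for which $\lambda^+$ holds there meet every clause, and by (S1) they
are consistent. So $\phi$ is $L$-satisfiable exactly when the CNF formula is
satisfiable.

If $k\ge2$, we can start from a QBF instead. We use $n=3q+1$, the set $\Delta$
of Lemma~\ref{lem:qbf} and $\theta=\Diamond(c_*\land\ell_0^+)$. These have
dimension at most $2$. By that lemma, with $z$ of colour $s$, the formula
$\phi$ is $L$-satisfiable exactly when the QBF is true.

In either reduction choose the least $v\ge9$ with $n\le A_{k+2}(2^{v-6})$. Then
$\phi$ is computable in polynomial time, and either $v=9$ or
$A_{k+2}(2^{v-7})<n$. The assumed algorithm therefore decides $\phi$ in
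polynomial time. \qed
\end{proof}

\section{A Single Variable}\label{sec:one}

The tower lower bound of \cite{ALM09} needs only one variable. In this section
we show that one variable $p$ also suffices to rule out primitive recursive
dependence. There are now just two colours, so we need a different base and a
different plan.

\begin{lemma}\label{lem:base}
There is a base over the single colour variable $p$ which has a minimal state
$u\notin D_0$, and in which $\chi_*$ holds at every added state that sees two
states of $D_0$.
\end{lemma}

\begin{proof}
We build a poset in which any two states are distinguished by some formula.
Start with a state $a$ of colour $p$ and states $b,u_1,u_2$ of colour $\neg p$,
with edges from $u_1$ to $a$ and from $u_2$ to $a$ and $b$. The formulae $p$,
$\Diamond p$ and $\Diamond\Box\neg p$ distinguish these four states. The first
\emph{layer} is $\{u_1,u_2\}$.

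Suppose we have such a poset, with a layer $Y$ of minimal states of colour $c$.
Take a finite set of formulae, including $p$, which distinguishes all states.
Let $\chi'_x$ be the conjunction specifying their truth values at $x$. For each
nonempty subset of $Y$, add a state of colour $\ov c$ with edges to that
subset, and close reflexively and transitively. For $y\in Y$ the formula
$\chi'_y$ still holds only at $y$. So the formulae $\Diamond\chi'_y$
distinguish the new states from each other, and
$\ov c\land\bigvee_{y\in Y}\Diamond\chi'_y$ distinguishes them from the old
ones. The new states form the next layer.

The layers have sizes $2,3,7,127$. Let $\B$ be the poset with these four
layers, and choose $D_0$ and $u$ in the last one. With the formulae $\chi'_x$
now taken for $\B$, put
\[
\chi_*=\bigvee_{x,y\in D_0,\ x\ne y}(\Diamond\chi'_x\land\Diamond\chi'_y),
\qquad \chi_x=\chi'_x\land\ov{\chi_*}.
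\]
No state of $\B$ sees two states of $D_0$, so $\chi_x$ holds at $x$. \qed
\end{proof}

\begin{theorem}\label{thm:one}
Let K4 $\subseteq L\subseteq$ Grz. Then $L$-satisfiability is PSPACE-hard for
formulae $\phi$ with one variable and dimension $O(\alpha(|\phi|))$. Unless
P=PSPACE, there is no primitive recursive $f$ such that $L$-satisfiability of
one-variable formulae is decidable in time $f(\dd(\phi))\cdot poly(|\phi|)$.
\end{theorem}

\begin{proof}
Let $\Psi$ be a QBF with $q$ variables and let $n=3q+1$. We use the base of
Lemma~\ref{lem:base}, for which $\beta$ is a constant. Every state of positive
stage sees at least eight states of $D_0$ and so satisfies $\chi_*$. The
colours $c_0,c_1,\ldots$ alternate, so each positive stage needs a parent of
the opposite parity.

We again number vertices in preorder. A tree of type $0$ is a root with one
child. A tree of type $r+1$ with root $m$ has $m$ subtrees of type $r$ followed
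by one leaf. All these trees have even size, so every child differs in parity
from its parent. A tree of type $r$ has height $r+1$. If it starts at $x+1$, it
ends at $g_r(x)$, where now $g_0(x)=x+2$ and
$g_{r+1}(x)=g_r^{(x+1)}(x+1)+1$. By induction $g_r(x)\ge x+2$, and
$g_r\ge A_r$ for $r\ge1$.

Attach three trees of type $r=\alpha(n)$ to vertex $0$. Their roots are odd,
and the last vertex is $g_r^{(3)}(0)\ge A_r(4)\ge n\ge M$. Vertex $m$ has at
most $\max\{3,m+1\}\le N_m/2$ children. So the vertices $0,\ldots,M$ give a
plan with ranks at most $\alpha(n)+2$, computable in polynomial time.

Let $c_*$ be the colour other than $c_M$, let $\Delta$ be as in
Lemma~\ref{lem:qbf}, and put $\eta=\chi_*\land\Diamond\chi_u$. Write $U_c$ for
$U(c,\Gamma\cup\Delta,\top)$ and define
\[
\phi=\Lambda\big(c_M\land\eta,\ U_{c_M}\land
\Lambda(c_*\land\eta,\ U_{c_*}\land\ell_0^+)\big).
\]
By Lemma~\ref{lem:size}, $\phi$ is computable in polynomial time and has
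dimension $O(\alpha(n))$. Also $|\phi|\ge n$.

Suppose $\phi$ holds in a finite transitive structure. By Lemma~\ref{lem:U},
some reflexive state satisfying $c_M\land U_{c_M}$ sees a reflexive state $w$
satisfying $c_*\land U_{c_*}\land\ell_0^+$. Among the successors of $w$, the
formula $U_{c_M}$ enforces $\Gamma\cup\Delta$ on those of colour $c_*$, and
$U_{c_*}$ enforces it on those of colour $c_M$. By Lemma~\ref{lem:qbf}, $\Psi$
is true.

Conversely, if $\Psi$ is true, take the poset of Lemma~\ref{lem:qbf} with $z$
of colour $c_M$. The formula $\chi_*$ holds exactly outside $\B$, so $\chi_u$
holds only at $u$. The only states that see $u$ are $u,w,z$. Hence
$c_M\land\eta$ holds exactly at $z$, and $c_*\land\eta$ exactly at $w$. By
Lemma~\ref{lem:U}, each $U_c$ holds at all states of colour $c$, and $\phi$
holds at $z$.

Finally, if $f$ is primitive recursive, then
$f(\dd(\phi))\le A_{\alpha(n)-1}(3)<n$ for all large $n$. An algorithm as in the
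statement would thus decide $\Psi$ in polynomial time. \qed
\end{proof}

For K4, S4 and Grz the order $\alpha(|\phi|)$ is optimal unless P=PSPACE.
Indeed, $A_{k+2}(14)\le A_{k+2}(A_{k+3}(3))=A_{k+4}(3)$. So
Theorem~\ref{thm:upper} gives a polynomial-time algorithm for one-variable
formulae of dimension at most $\alpha(|\phi|)-5$.

\section{Modal Width}\label{sec:width}

For K, modal width gives the fastest of the algorithms in \cite{ALM09}. We now
show that it gives no tractability for T, K4 or S4, unless P=PSPACE.

An occurrence of a modal operator has \emph{level} $i$ if it lies in the scope
of exactly $i$ other modal operators. The modal width \cite{ALM09} is the
maximum, over $i$, of the number of distinct formulae which are arguments of
operators of level $i$. We will bound it by simply counting the operators at
each level. Because of the padding, different members of $\Gamma\cup\{\theta\}$
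occupy disjoint levels of $U(s,\Gamma,\theta)$. So if each of them has at most
$t$ operators per level, then $U(s,\Gamma,\theta)$ has at most $t+1$.

\begin{theorem}\label{thm:width}
Let K4 $\subseteq L\subseteq$ Grz. Then $L$-satisfiability is PSPACE-hard for
formulae with two variables and modal width at most $9$.
\end{theorem}

\begin{proof}
Call the four colours $a,b,d,s$. Let $a_j=a$ for odd $j$ and $a_j=b$ for even
$j$. Let $\Sc$ be the poset generated by a path $y_n,\ldots,y_1$, with $y_j$ of
colour $a_j$, and switches $e_1,\ldots,e_n$ of colour $d$, with an edge from
$e_j$ to $y_j$. Put $H_0=\top$ and $H_i=\Diamond(a_i\land H_{i-1})$. The formula
$H_i$ asks for $i$ states of alternating colours along the path, so $e_j$
satisfies it exactly when $i\le j$. Hence
$\psi_j=d\land H_j\land\ov{H_{j+1}}$ holds in $\Sc$ exactly at $e_j$. With
$c_*=a$, $\Gamma=\emptyset$, $e_j^+=\Diamond\psi_j$ and
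$e_j^-=\Box\ov{\psi_j}$ we have a switchboard.

Given a QBF, let $\Delta$ be as in Lemma~\ref{lem:qbf} and put
$\phi=\Lambda\big(s,U(s,\Delta,\Diamond(c_*\land\ell_0^+))\big)$. As in the
proof of Theorem~\ref{thm:lower}, $\phi$ is $L$-satisfiable exactly when the
QBF is true. Each $e^\pm$ has at most two operators per level. A member of
$\Delta$ contains at most four such formulae, and has at most eight operators
per level. So $\phi$ has at most nine. \qed
\end{proof}

Without transitivity, a reflexive state defeats both parameters at once.

\begin{theorem}\label{thm:T}
Satisfiability in T is PSPACE-complete for formulae with two variables, diamond
dimension $1$ and modal width at most $2$.
\end{theorem}

\begin{proof}
Membership is due to Ladner \cite{Ladner}. For hardness, let $\Psi$ be a QBF
with variables $\xi_1,\ldots,\xi_q$. We use two variables $a,b$. Let $a_i=a$
for odd $i$ and $a_i=\neg a$ for even $i$, and write $[i]\psi$ for
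$\Box(\ov{a_i}\lor\psi)$. Let $\Gamma$ consist of the following formulae.
\begin{itemize}
\item For existential $\xi_i$:\quad $[1]\cdots[i-1]\Diamond a_i$.
\item For universal $\xi_i$:\quad $[1]\cdots[i-1]\Diamond(a_i\land b)$ and
$[1]\cdots[i-1]\Diamond(a_i\land\neg b)$.
\item For each clause $K$:\quad $[1](b_1\lor[2](b_2\lor\cdots[q]\,b_q))$, where
$b_i$ is $b$ if $\xi_i\in K$, $\neg b$ if $\neg\xi_i\in K$, and $\bot$
otherwise.
\end{itemize}
Each has dimension at most $1$ and at most one operator per level. So
$\phi=a\land U(a,\Gamma,\Diamond\neg a)$ has dimension $1$ and width at most
$2$.

If $\phi$ holds in a reflexive structure, then by Lemma~\ref{lem:U} some state
$w_0$ satisfies $\Gamma$. Consider paths $w_0,w_1,\ldots,w_i$ on which $w_j$
satisfies $a_j$ for all $j\ge1$, and read the value of $b$ at $w_j$ as the
value of $\xi_j$. If $i<q$, such a path extends with some value of an
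existential $\xi_{i+1}$ and with both values of a universal one. If $i=q$, the
assignment satisfies every clause. So $\Psi$ is true.

Conversely, take the tree of a winning strategy, with root $w_0$. Make $a_i$
true at depth $i$, and let $b$ record the last move. Add a state $z$ satisfying
$a$ with an edge to $w_0$, and put a loop on every state. The successors of a
node of depth $i-1$ which satisfy $a_i$ are exactly its children, so $w_0$
satisfies $\Gamma$. Lemma~\ref{lem:U} with $Z=\{z\}$ shows that $z$ satisfies
$\phi$. \qed
\end{proof}

\section{Conclusions and Open Problems}

Diamond dimension separates logics which have the same classical complexity.
Together with the number of variables it gives a doubly exponential dependence
for K \cite{ALM09}. Assuming P$\ne$PSPACE, it gives no tractability for T, and
for K4 and S4 it gives tractability with a dependence that cannot be primitive
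recursive. By negating formulae, all our bounds on the running time for diamond
dimension transfer to validity and the box dimension of \cite{ALM09}.

Three gaps remain. For K4 we have located the exact level of the hierarchy for
diamond depth, but for dimension $k\ge3$ we only know that it lies between $k$
and $k+2$. For one variable we do not know whether hardness begins at dimension
$\alpha(|\phi|)+O(1)$ or only at a larger multiple of $\alpha(|\phi|)$.
Finally, we have not tried to optimize the constant in
Theorem~\ref{thm:width}. Is S4 already hard at modal width one with a bounded
number of variables?

\end{document}
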